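# A Randomized Nonmonotone Adaptive Trust Region Method and Its Linear Convergence on Convex Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a variant of the nonmonotone adaptive trust region method of Zhang and Zhang. It uses exact Hessians and randomizes the radius, the step length and the update of an averaged reference value. Let $f$ be convex with bounded level sets. If $f$ is real analytic, the iterates converge R-linearly with probability one, however degenerate the minimizer is. If $f$ is a polynomial and an optional cutoff in the radius search is switched off, a logarithmic iteration bound holds with high probability, with a constant independent of the coefficients. If $f$ is of class $C^{q+1}$, $q\ge2$, the error is almost surely $O(k^{-q})$. This is the rate of the basic tensor method of order $q$, although the algorithm uses two derivatives and does not know $q$. The constants are not explicit and necessarily depend on the dimension.

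**Keywords**—Trust region method, Nonmonotone technique, Singular Hessian, Convex polynomial, Linear convergence.

## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in R^n} f(x),$$

where $f$ is smooth and convex and has bounded level sets. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the norms it induces.
- $f_k$, $g_k$ and $H_k$ are the value, gradient and Hessian of $f$ at the iterate $x_k$.
- $f^*$ is the minimum of $f$, and $X^*$ is the set of minimizers.
- $\beta_f(x,d)=f(x+d)-f(x)-\nabla f(x)^Td$.

A Newton trust region method obtains its trial steps from the subproblem

$$\min_d\ g_k^Td+\tfrac12d^TH_kd,\qquad\text{s.t. }\|d\|\le\alpha. \tag{1}$$

Zhang and Zhang [1] use the radii $\alpha=c^p\|g_k\|\,\|\hat H_k^{-1}\|$, $p=0,1,\dots$, of [2], where $\hat H_k$ is a positive definite modification of $H_k$. They test the steps by the nonmonotone rule of [3]. Thus their method searches for a long step afresh at every iteration, and it may go uphill. They prove global convergence, and quadratic convergence when the Hessian at the limit is positive definite. We ask how fast a method of this kind is when nothing is assumed about that Hessian.

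The pure Newton iteration can behave irregularly near a singular solution [4]. Fast rates for safeguarded versions are known under a local error bound [5] or a stability condition on the Hessian [6]. Simple convex polynomials violate both conditions.

Without such conditions, cubic regularization has the rate $O(k^{-2})$ [7], and the classical trust region method adapts to Hölder continuity of the Hessian [8]. The closest work to ours is the super-universal Newton method of Doikov, Mishchenko and Nesterov [9]. It attains $O(k^{-3})$ when the third derivative is Lipschitz, and a linear rate under a uniform convexity condition of order at most four. Order four is also the limit of the linearly convergent methods for quartic polynomials in [10] and of the nearly linear rate in [11]. Accelerated second-order methods reach $O(k^{-5})$ up to logarithms [12]. The rate $O(k^{-q})$ for arbitrary $q$ is obtained by tensor methods, which evaluate derivatives of order $q$ [13].

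We show that, in a fixed dimension, a Newton method need not stop at any finite order. A single randomized variant of the method of [1] has the following properties on convex functions with bounded level sets.

- On every real analytic function it converges R-linearly, almost surely and from every starting point.
- On every $C^{q+1}$ function, $q\ge2$, its error is almost surely $O(k^{-q})$.
- On polynomials, with the cutoff parameter $\tau$ below set to zero, the constant in its iteration bound depends only on the dimension, the degree and the parameters of the algorithm.

To our knowledge, none of these properties has been established for a Newton-type method. They are statements about the Newton iteration, not about oracle complexity: cutting plane methods already converge linearly in fixed dimension by maintaining a localization set. Our method keeps only the current point and one number. Unlike the sublinear bounds quoted above, ours depend on $n$.

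The idea is as follows. Progress stalls when the Hessian overlooks a direction in which $f$ curves. The nonmonotone test permits a step of substantial length in such a direction. If the length is random, lasting failure would produce a set that contains, at each of its points, a ray in the kernel of the Hessian. A strictly convex polynomial admits no such set.

Section 2 states the algorithm, and Section 3 proves the convergence results. Section 4 gives two examples, and Section 5 contains final remarks.

## 2. ALGORITHM MODEL

The algorithm maintains a reference value $R_k>f_k$. We call $\delta_k=R_k-f_k$ the *slack*. Put

$$\mathrm{pred}_k(d)=-g_k^Td-\tfrac12d^TH_kd.$$

A step $d$ is *acceptable* if

$$f(x_k+d)\le f_k+\tfrac12\delta_k-\eta\,\mathrm{pred}_k(d). \tag{2}$$

For $\lambda>0$, let $d_k(\lambda)=-(H_k+\lambda I)^{-1}g_k$. With $\lambda=\|g_k\|/\alpha$ this step is feasible for (1), and it solves (1) exactly for the radius $\|d_k(\lambda)\|$. If $g_k$ lies in the range of $H_k$, we say that the Newton step exists and define it by $d_k(0)=-H_k^+g_k$, where $H_k^+$ is the pseudoinverse.

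Let $\hat M_k=\|\hat H_k^{-1}\|$, as in [1]. Any other positive Borel function of $x_k$ will do.

**ALGORITHM MODEL.**

**Step 0.** Choose $c,\eta\in(0,1)$, an integer $N\ge1$, a cutoff $\tau\ge0$, a point $x_0$ and a value $R_0>f(x_0)$. Put $\theta=1/(N+1)$ and $k=0$.

**Step 1.** Compute $f_k,g_k,H_k$. Draw $\omega_k$ and $\xi_k$ uniformly from $(0,1)$, and draw $\chi_k\in\{0,1\}$ with $\Pr(\chi_k=1)=\theta$. All draws are independent.

**Step 2.** If the Newton step exists and is acceptable, set $d_k=d_k(0)$ and $x_{k+1}=x_k+d_k$, and go to Step 4.

**Step 3.** Consider the radii $c^{p+\omega_k}\|g_k\|\hat M_k$, that is, the values $\lambda_p=c^{-p-\omega_k}/\hat M_k$. Find an integer $p$ such that $d_k(\lambda_p)$ is acceptable and

$$d_k(\lambda_{p-1})\text{ is unacceptable}\qquad\text{or}\qquad\lambda_p\le\tau^2\delta_k.$$

Set $d_k=d_k(\lambda_p)$ and $x_{k+1}=x_k+\xi_kd_k$.

**Step 4.** Set $R_{k+1}=R_k-\frac12\chi_k(R_k-f_{k+1})$ and $k:=k+1$. Go to Step 1.

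**REMARK.**

(i) The search in Step 3 is the inner cycle. One may start at $p=0$ and move up or down. Any fixed search procedure that depends only on $x_k,R_k,\omega_k$ is allowed.

(ii) We omit a stopping test. If $g_k=0$, Step 2 takes the zero step.

(iii) An average, in the spirit of [14], replaces the maximum rule of [1]. The reference value is lowered once in $N+1$ iterations on average. Shortening a trust region step along its own direction goes back at least to [15]. Random damping of Newton's method is studied in [16] for finding complex roots.

## 3. ANALYSIS OF CONVERGENCE

The results of this section rest on one assumption.

**Assumption 3.1.**

(i) The function $f:R^n\to R$ is convex and of class $C^{q+1}$ for an integer $q\ge2$.

(ii) The set $\mathcal L=\{x:f(x)\le R_0\}$ has diameter at most $D<\infty$.

We let $L\ge0$ be a bound on $\|\nabla^{q+1}f\|$ at the points within distance $D$ of $\mathcal L$. The algorithm uses none of $q,D,L$. We write $e_k=R_k-f^*$, so that $f_k-f^*=e_k-\delta_k$.

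**LEMMA 3.1.** *Under Assumption 3.1, the algorithm is well defined, $x_k\in\mathcal L$, and*

$$\delta_{k+1}\ge\tfrac14\delta_k+\tfrac12\eta\xi_k\,\mathrm{pred}_k(d_k),\qquad e_{k+1}\le e_k-\tfrac14\chi_k\delta_k. \tag{3}$$

*Moreover, every trial step $d=d_k(\lambda)$, $\lambda\ge0$, satisfies*

$$\begin{aligned}\beta_f(x_k,d)&\le\tfrac12\delta_k+2\,\mathrm{pred}_k(d)&&\text{if it is acceptable},\\ \beta_f(x_k,d)&>\tfrac12\delta_k&&\text{if it is not}.\end{aligned} \tag{4}$$

**PROOF.** From $(H_k+\lambda I)d=-g_k$ we get

$$\mathrm{pred}_k(d)=\tfrac12d^TH_kd+\lambda\|d\|^2,\qquad \mathrm{pred}_k(d)\le-g_k^Td\le2\,\mathrm{pred}_k(d). \tag{5}$$

Together with (2), this gives (4).

Suppose that $f_k<R_k\le R_0$ and that Step 3 is reached. As $\lambda\to\infty$, $d_k(\lambda)\to0$, so large values of $\lambda$ give acceptable steps. As $\lambda\to0$, either $\|d_k(\lambda)\|\to\infty$ or $d_k(\lambda)$ tends to the rejected Newton step. In both cases small values give unacceptable steps. Hence the required $p$ exists.

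By convexity and (2),

$$R_k-f_{k+1}\ge\tfrac12\delta_k+\eta\xi_k\,\mathrm{pred}_k(d_k).$$

This also holds after Step 2. Step 4 now yields (3) and $f_{k+1}<R_{k+1}\le R_0$. ∎

The random shift $\omega_k$ makes consecutive trial steps comparable in any prescribed ellipsoidal norm.

**LEMMA 3.2.** *There is $A_0\ge1$, depending only on $n$ and $c$, with the following property. Fix $x_k$ and an invertible matrix $T$. With probability at least $1/2$ over $\omega_k$,*

$$\|T^{-1}d_k(\lambda_{p-1})\|\le A_0\|T^{-1}d_k(\lambda_p)\|\qquad\text{for all integers }p. \tag{6}$$

**PROOF.** We may suppose that $g_k\ne0$. By Cramer's rule,

$$\|T^{-1}d_k(\lambda)\|^2=\frac{Q(\lambda)}{\det(H_k+\lambda I)^2},$$

where $Q$ is a nonzero polynomial of degree less than $2n$. Let $a=1/(8n)$. For each nonzero complex root $\zeta$ of $Q$, the probability that some $\lambda_p$ lies between $c^a|\zeta|$ and $c^{-a}|\zeta|$ is $2a$. With probability at least $1/2$, this happens for no root.

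In that case $|\lambda_p-\zeta|\ge(1-c^a)\lambda_p$ for all $p$ and all roots. Hence

$$|c\lambda_p-\zeta|\le\Big(1+\frac1{1-c^a}\Big)|\lambda_p-\zeta|.$$

Also, $\lambda_{p-1}=c\lambda_p$ and $\det(H_k+c\lambda I)\ge c^n\det(H_k+\lambda I)$. Thus (6) holds with $A_0=c^{-n}(1+1/(1-c^a))^n$. ∎

Next we rescale convex functions by John ellipsoids, a standard device in the theory of the Monge–Ampère equation [17]. John's theorem states that every convex body $S=-S$ in $R^n$ satisfies $TB\subseteq S\subseteq\sqrt n\,TB$ for some invertible $T$, where $B$ is the closed unit ball.

We also use the fact that a strictly convex polynomial has bounded level sets. This holds because it is convex and tends to $+\infty$ along every ray.

**LEMMA 3.3.** *Let $f^{(j)}$ be convex $C^{q+1}$ functions on $R^n$, let $y_j\in R^n$, and let $h_j,r_j>0$. Suppose that, for every $A>0$,*

$$\frac{r_j^{q+1}}{h_j}\ \sup_{\|y-y_j\|\le Ar_j}\|\nabla^{q+1}f^{(j)}(y)\|\to0. \tag{7}$$

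*Then, along a subsequence, there are matrices $T_j$ with*

$$T_j^TT_j=\mathrm{diag}(t_{j,1}^2,\dots,t_{j,n}^2),\qquad0<t_{j,1}\le\dots\le t_{j,n}\le r_j,$$

*such that the functions*

$$\phi_j(z)=\frac{\beta_{f^{(j)}}(y_j,T_jz)}{h_j},\qquad\psi_j(z)=\phi_j(z)+\frac{\|T_jz\|^2}{r_j^2}$$

*converge in $C^2$ on bounded sets to a convex polynomial $P$ and a strictly convex polynomial $\Psi$, respectively.*

**PROOF.** Apply John's theorem to

$$S_j=\{d:\ \beta_{f^{(j)}}(y_j,\pm d)/h_j+\|d\|^2/r_j^2\le1\text{ for both signs}\}.$$

Multiplying $T_j$ on the right by an orthogonal matrix makes $T_j^TT_j$ diagonal and ordered. Since $T_jB\subseteq S_j$, we have $\|T_j\|\le r_j$, and $0\le\phi_j\le1$ on $B$.

By (7), $\nabla^{q+1}\phi_j\to0$ uniformly on bounded sets. So the difference between $\phi_j$ and its Taylor polynomial of degree $q$ at the origin tends to zero in $C^2$ on bounded sets. These Taylor polynomials are uniformly bounded on $B$. Along a subsequence they converge, and so do the matrices $T_j^TT_j/r_j^2$. This gives convex polynomials $P$ and $\Psi$ with $\Psi\ge0=\Psi(0)$.

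If $\|z\|>\sqrt n$, then $T_jz\notin S_j$, so $\max\{\Psi(z),\Psi(-z)\}\ge1$. Suppose that $\Psi$ is affine on a nontrivial segment. Then it is affine on a whole line $\{y+tv\}$, and

$$0\le\Psi(tv)\le\tfrac12\Psi(-y)+\tfrac12\Psi(y+2tv).$$

The polynomial $t\mapsto\Psi(tv)$ is nonnegative, grows at most linearly and vanishes at $0$. It is therefore identically zero, a contradiction. ∎

The next two lemmas exclude the sets on which the algorithm could be trapped.

**LEMMA 3.4.** *Let $P$ be a strictly convex polynomial. There is no nonempty set $\Sigma$ such that every $y\in\Sigma$ has a vector $v\ne0$ with*

$$\nabla^2P(y)v=0,\qquad y+tv\in\Sigma\quad\text{for all }t\ge0.$$

**PROOF.** We use three facts from [18, Sections 2.2, 2.8 and 9.1].

- Sets defined by quantified polynomial conditions are semialgebraic.
- A semialgebraic set has the same dimension as its real Zariski closure.
- A semialgebraic set has a finite stratification into smooth submanifolds that is compatible with a given semialgebraic subset. The strata of maximal dimension are relatively open.

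Suppose that $\Sigma$ exists, and let $Z$ be its real Zariski closure. Let $Y$ consist of those $y\in Z$ for which some $v\ne0$ satisfies $\nabla^2P(y)v=0$ and $y+tv\in Z$ for all real $t$. The set $Y$ is semialgebraic. An algebraic set that contains a ray contains the whole line, so $\Sigma\subseteq Y\subseteq Z$. Hence $\dim Y=\dim Z\ge1$, and $Y$ contains a nonempty smooth manifold $M$ of this dimension that is open in $Z$.

For $y\in M$, the corresponding line stays in $M$ near $y$, so its direction $v$ is tangent to $M$. Thus the differential of $\nabla P|_M$ has a nontrivial kernel everywhere. Near a point where its rank is maximal, the rank is constant, and the constant rank theorem shows that $\nabla P|_M$ is not injective. But the gradient of a strictly convex function is injective. ∎

**LEMMA 3.5.** *Let $F$ be a strictly convex polynomial on a Euclidean space, let $z^*$ minimize $F$ over a closed set $\Omega$, and let $\rho>0$. It is impossible that every $z\in\Omega$ near $z^*$ has a vector $s$ with*

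$$\|s\|=\rho,\qquad[z,z+s]\subseteq\Omega,\qquad s^T\nabla^2F(z)s\le-\nabla F(z)^Ts. \tag{8}$$

**PROOF.** Suppose the contrary; the space then has positive dimension. Apply Lemma 3.3 to $F$ with $q\ge\deg F$, $y_j=z^*$, $h_j=1/j$ and $r_j=1$. Since $\beta_F(z^*,T_jz)\to0$ uniformly on the unit ball and $F$ is strictly convex, $T_j\to0$. Therefore $P=\Psi$ is strictly convex.

Put

$$F_j(y)=\frac{F(z^*+T_jy)-F(z^*)}{h_j},\qquad\Omega_j=T_j^{-1}(\Omega-z^*).$$

Then $F_j-\phi_j$ is linear and $F_j\ge0$ on $\Omega_j$. Let $\Sigma$ be the set of limits, along subsequences, of points $a_j\in\Omega_j$ for which $F_j(a_j)$ is bounded. Clearly $0\in\Sigma$.

Let $a_j\to y$ be such a subsequence. Since $z^*+T_ja_j\to z^*$, for large $j$ there is $s_j$ satisfying (8) at $z^*+T_ja_j$. Put $u_j=T_j^{-1}s_j$. Then $\|u_j\|\to\infty$, and we may assume that $v_j=u_j/\|u_j\|\to v$. For fixed $t\ge0$ and large $j$, we have $a_j+tv_j\in\Omega_j$. With $\sigma_j=-\nabla F_j(a_j)^Tv_j$, we obtain

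$$0\le\|u_j\|\,v_j^T\nabla^2\phi_j(a_j)v_j\le\sigma_j, \tag{9}$$

$$0\le F_j(a_j+tv_j)=F_j(a_j)-t\sigma_j+\beta_{\phi_j}(a_j,tv_j). \tag{10}$$

The last term in (10) is bounded. Taking $t=1$ shows that $\sigma_j$ is bounded. Now (9) gives $v^T\nabla^2P(y)v=0$, hence $\nabla^2P(y)v=0$. By (10), $F_j(a_j+tv_j)$ is bounded for each $t\ge0$, so $y+tv\in\Sigma$. This contradicts Lemma 3.4. ∎

We now come to the main estimate. If the slack is much smaller than the decrease available nearby, then it tends to grow. With the convention $1/0=\infty$, define

$$r(\delta)=\min\Big\{D,\ \frac1\tau,\ \Big(\frac\delta L\Big)^{1/(q+1)}\Big\},\qquad\Gamma(x,\delta)=f(x)-\min_{\|y-x\|\le r(\delta)}f(y).$$

**LEMMA 3.6.** *There is an integer $K\ge1$, depending only on $n,q,c,\eta,N$, with the following property. If Assumption 3.1 holds and $\Gamma(x_0,\delta_0)\ge K\delta_0$, then for some $m\in\{1,\dots,K\}$,*

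$$\mathbb E\,\min\{\ln(\delta_m/\delta_0),\,K\}\ge1. \tag{11}$$

**PROOF.** Otherwise, for each $j\ge1$, there is an instance that satisfies the hypotheses with $K=j$ and violates the conclusion. All data other than $n,q,c,\eta,N$ may depend on $j$. We mostly suppress this index, and write

$$\gamma_k=\delta_k/\delta_0,\qquad\pi_k=\mathrm{pred}_k(d_k)/\delta_0.$$

The argument has four parts.

*(i) Boundedness in probability.* By (3), $\ln\gamma_m\ge-m\ln4$. Since (11) fails, Markov's inequality gives

$$\Pr(\gamma_m>A)\le\frac{1+m\ln4}{\ln A}\qquad\text{for }A>1,\ j\ge\max\{m,\ln A\}.$$

So each $\gamma_m$ is bounded in probability as $j\to\infty$. The same holds for each $\pi_k$, because $\pi_k\le2\gamma_{k+1}/(\eta\xi_k)$.

The event $\chi_0=\dots=\chi_k=0$ has probability $(1-\theta)^{k+1}>0$, whatever $j$ is. Conditioning on it, we see that these bounds in probability also hold for the process in which $R_k=R_0$ for all $k$. For the rest of the proof we consider that process. The events

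$$\mathcal E_j(k,A)=\{\gamma_i\le A\text{ and }\pi_i\le A\text{ for all }i\le k\}$$

do not depend on $\xi_k$, and they satisfy

$$\lim_{A\to\infty}\ \liminf_{j\to\infty}\Pr\big(\mathcal E_j(k,A)\big)=1. \tag{12}$$

*(ii) Choice of coordinates.* Put $y_j=x_0$, $h_j=\delta_0$ and $r_j=r(\delta_0)/\sqrt j$. Then (7) holds, and we take $T_j,\phi_j,\psi_j,P,\Psi$ from Lemma 3.3. With $b_j=T_j^Tg_0/\delta_0$,

$$\frac{f(x_0+T_jz)-f_0}{\delta_0}=\phi_j(z)+b_j^Tz. \tag{13}$$

By convexity and $\Gamma(x_0,\delta_0)\ge j\delta_0$, the function $f$ decreases by at least $\sqrt j\,\delta_0$ within distance $r_j$ of $x_0$. Therefore

$$\inf_z\,\big(\psi_j(z)+b_j^Tz\big)\le1-\sqrt j.$$

If $b_j$ had a convergent subsequence, these convex functions would converge along it to a function with bounded level sets, and their infima would stay bounded. Hence $\|b_j\|\to\infty$.

Pass to a subsequence on which every component of $b_j$ has a limit in $[-\infty,\infty]$. Let $\nu$ be the first index with an infinite limit. We may also assume that each ratio $t_{j,l}/t_{j,\nu}$ has a limit in $[0,\infty]$. Let $W$ be the span of the coordinate directions for which this limit is zero. We write $z=z^W+z^\perp$ for the corresponding orthogonal decomposition.

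All coordinates of $W$ have index less than $\nu$, so $b_j^W$ has a finite limit $b$. Define

$$F(z)=P(z)+b^Tz.$$

For the coordinates of $W$ we have $t_{j,l}/r_j\to0$. Thus $P=\Psi$ on $W$, and $F$ is strictly convex on $W$.

*(iii) The steps in these coordinates.* Let $z_i=T_j^{-1}(x_i-x_0)$ and $u_i=T_j^{-1}d_i$. Fix $k$ and $A$. We claim that, uniformly on $\mathcal E_j(k,A)$ as $j\to\infty$, the following hold for all $i\le k$.

(a) The vectors $z_i,u_i$ are $O(1)$, and $z_i^\perp,u_i^\perp$ are $o(1)$.

(b) For large $j$, iteration $i$ uses Step 3, and $d_i(\lambda_{p-1})$ is unacceptable.

(c) $\gamma_i\ge1-F(z_i)-o(1)$.

(d) $u_i^T\nabla^2F(z_i)u_i\le-\nabla F(z_i)^Tu_i+o(1)$.

We use induction on $i$, with the hypothesis

$$z_i=O(1),\qquad z_i^\perp=o(1),\qquad b_j^Tz_i^\perp\le o(1). \tag{14}$$

This holds for $z_0=0$. Since $\gamma_i=1-\phi_j(z_i)-b_j^Tz_i$ by (13), it implies (c).

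Write $d_i=d_i(\lambda)$ with $\lambda\ge0$. Let $\Lambda=(\lambda/\delta_0)T_j^TT_j$, with diagonal entries $\Lambda_l$. The equation for the step and (5) become

$$(\nabla^2\phi_j(z_i)+\Lambda)u_i=-\nabla\phi_j(z_i)-b_j, \tag{15}$$

$$\tfrac12u_i^T\nabla^2\phi_j(z_i)u_i+u_i^T\Lambda u_i=\pi_i\le A. \tag{16}$$

The matrix $\nabla^2\phi_j(z_i)$ is positive semidefinite and bounded, so (16) gives $\nabla^2\phi_j(z_i)u_i=O(1)$. Component $\nu$ of (15) then shows that $|\Lambda_\nu u_{i,\nu}|\to\infty$. Since $(\Lambda_\nu u_{i,\nu})^2\le A\Lambda_\nu$, we conclude that $\Lambda_\nu\to\infty$.

If $\lambda\le\tau^2\delta_i$, which includes the Newton case $\lambda=0$, then $\Lambda_\nu\le\tau^2r_j^2\gamma_i\le A$. This is impossible for large $j$, which proves (b).

For every coordinate outside $W$ we also have $\Lambda_l\to\infty$. Hence (16) gives

$$u_i^\perp=o(1),\qquad\frac{\|T_ju_i\|^2}{r_j^2}\le\frac{u_i^T\Lambda u_i}{\Lambda_\nu}=o(1).$$

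Together with (4), this yields $\beta_{\psi_j}(z_i,u_i)\le\frac52A+o(1)$. Because $\Psi$ is strictly convex, there is $\kappa>0$ such that $\beta_{\psi_j}(z_i,u)\ge\kappa$ for all unit vectors $u$ and large $j$. By convexity, $\beta_{\psi_j}(z_i,u)\ge\kappa\|u\|$ whenever $\|u\|\ge1$. Thus $u_i=O(1)$, which proves (a).

Take the inner product of (15) with $u_i^W$ and drop the nonnegative term containing $\Lambda$. Since $u_i^\perp=o(1)$ and $b_j^W\to b$, we obtain (d). The same operation with $u_i^\perp$ gives $b_j^Tu_i^\perp\le o(1)$. As $z_{i+1}=z_i+\xi_iu_i$, (14) holds for $i+1$. The claim is proved.

*(iv) The reachable set.* Let $\Omega$ consist of the points $z$ such that, for every $\varepsilon>0$, there is $k$ with

$$\limsup_{j\to\infty}\Pr(\|z_k-z\|<\varepsilon)>0. \tag{17}$$

This set is closed and contains $0$. By (12) and (a), it lies in $W$.

The set $S=\{z\in W:F(z)\le1/4\}$ is compact. Choose $\rho_0\in(0,1)$ such that, for large $j$,

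$$\beta_{\phi_j}(y,u)\le\tfrac14\qquad\text{whenever }\mathrm{dist}(y,S)\le1,\ \|u\|\le\rho_0. \tag{18}$$

Put $\rho=\rho_0/A_0$. We show that every $z\in\Omega\cap S$ has a vector $s$ satisfying (8).

Let $\varepsilon\in(0,1)$ be so small that $F\le1/3$ within distance $\varepsilon$ of $z$. Take $k$ as in (17), and call the upper limit there $p_0$. Given the first $k$ iterations, (6) holds for $T=T_j$ with probability at least $1/2$. By (12), we can choose $A$ so that the event

$$\{\|z_k-z\|<\varepsilon\}\cap\{\text{(6) holds}\}\cap\mathcal E_j(k,A) \tag{19}$$

has probability at least $p_0/4$ for infinitely many $j$.

On this event, (c) gives $\gamma_k\ge1/2$ for large $j$. By (b), (4) and (18), we have $\|T_j^{-1}d_k(\lambda_{p-1})\|>\rho_0$. Hence, by (6) and (a),

$$\rho\le\|u_k\|\le A',$$

where $A'$ does not depend on $j$.

Put $v_k=\rho u_k/\|u_k\|$, and cover the sphere of radius $\rho$ by finitely many open balls of radius $\varepsilon$ centered on it. For one center $s_\varepsilon$, the part $\mathcal A_j$ of (19) on which $\|v_k-s_\varepsilon\|<\varepsilon$ satisfies $\limsup_j\Pr(\mathcal A_j)>0$.

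Since $F$ is convex, inequality (d) is preserved when $u_k$ is shortened to $v_k$. As $\mathcal A_j$ is nonempty for infinitely many $j$,

$$s_\varepsilon^T\nabla^2F(z)s_\varepsilon\le-\nabla F(z)^Ts_\varepsilon+O(\varepsilon), \tag{20}$$

with a constant that depends only on $F$ and $z$.

The variable $\xi_k$ is independent of $\mathcal A_j$, $z_k$ and $u_k$. On $\mathcal A_j$ we have $z_{k+1}=z_k+\xi'v_k$, where $\xi'$ is conditionally uniform on $[0,\|u_k\|/\rho]\supseteq[0,1]$. For any $t\in[0,1]$, the conditional probability that $|\xi'-t|<\varepsilon$ is at least $\varepsilon\rho/A'$. Therefore

$$\limsup_{j\to\infty}\Pr\big(\|z_{k+1}-z-ts_\varepsilon\|<3\varepsilon\big)>0. \tag{21}$$

Let $s$ be a cluster point of $s_\varepsilon$ as $\varepsilon\to0$. By (21), $[z,z+s]\subseteq\Omega$, and in particular $s\in W$. By (20), (8) holds.

Finally, $F$ attains its minimum over $\Omega$ at some $z^*$, and $F(z^*)\le F(0)=0$. All points of $\Omega$ near $z^*$ therefore belong to $S$. This contradicts Lemma 3.5, applied in $W$. ∎

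To state the global bound, we define for $0<e\le e_0$

$$\varrho(e)=\max\{\mathrm{dist}(x,X^*):f(x)\le f^*+e\},\qquad w(e)=\frac{1+\tau D}{e}+L^{1/q}\Big(\frac{\varrho(e)}{e}\Big)^{(q+1)/q}.$$

Clearly $\varrho(e)\le D$. Moving a point toward its projection onto $X^*$ and using convexity shows that $\varrho(e)/e$ is nonincreasing. Hence so is $w$.

**THEOREM 3.1.** *Suppose that Assumption 3.1 holds. There is a constant $C$, depending only on $n,q,c,\eta,N$, such that the following is true for $0<\epsilon\le e_0$ and $t\ge1$. With probability at least $1-\exp(-t)$, we have $f_k-f^*\le\epsilon$ for all*

$$k\ge C\Big[t+\ln\frac{e_0}{\delta_0}+\epsilon w(\epsilon)+\int_\epsilon^{e_0}w(e)\,de\Big]. \tag{22}$$

**PROOF.** Let $C_1=(2K)^{3/2}$. We first show that

$$\Gamma(x_k,\delta_k)<K\delta_k\quad\Longrightarrow\quad1/\delta_k\le C_1w(e_k). \tag{23}$$

This is clear if $\delta_k\ge e_k/2$. Otherwise $f_k-f^*>e_k/2$, and convexity gives

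$$K\delta_k>\frac{e_k}{2}\min\Big\{1,\frac{r(\delta_k)}{\varrho(e_k)}\Big\}.$$

If $r(\delta_k)\ge\varrho(e_k)$ or $r(\delta_k)=1/\tau$, it follows that $1/\delta_k\le2K(1+\tau D)/e_k$. In the remaining case $r(\delta_k)=(\delta_k/L)^{1/(q+1)}$, and

$$1/\delta_k\le L^{1/q}\big(2K\varrho(e_k)/e_k\big)^{(q+1)/q}.$$

This proves (23).

Consider the nonnegative quantity

$$V_k=\ln\frac{e_k}{\delta_k}+\frac{12C_1}{\theta}\int_0^{e_k}w(\max\{e,\epsilon\})\,de.$$

We divide the iterations into consecutive blocks and attach a random variable $X$ to each. For a block starting at iteration $k$, there are two cases.

(i) $\Gamma(x_k,\delta_k)\ge K\delta_k$. The run restarted at $(x_k,R_k)$ satisfies Assumption 3.1 with the same $D$ and $L$. Let the block length be the least $m$ supplied by Lemma 3.6, and put

$$X=-\min\{\ln(\delta_{k+m}/\delta_k),K\}.$$

Since $e_k$ is nonincreasing, $V_{k+m}-V_k\le X$.

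(ii) $\Gamma(x_k,\delta_k)<K\delta_k$. Let the block have length one, and put $X=\ln4-3\chi_k/\theta$. If $e_k>\epsilon$, then (3) and (23) give

$$V_{k+1}-V_k\le\ln4-\frac{12C_1}{\theta}\cdot\frac{\chi_k\delta_k}{4}\,w(e_k)\le X.$$

In both cases, the conditional mean of $X$ given the past is at most $-1$, and $|X|\le C_2:=\max\{K\ln4,\,3/\theta\}$.

Let $J=\lceil\max\{2V_0,\,8C_2^2t\}\rceil$. If $e_{KJ}>\epsilon$, then the first $J$ blocks all start with $e_k>\epsilon$, so

$$X_1+\dots+X_J\ge-V_0\ge-J/2.$$

The sum then exceeds the sum of its conditional means by at least $J/2$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-J/(8C_2^2))\le\exp(-t)$. Since $f_k-f^*\le e_k\le e_{KJ}$ for $k\ge KJ$, the theorem follows. ∎

**THEOREM 3.2.** *Let $f$ be a convex polynomial of degree at most $q$ with bounded level sets, and let $\tau D\le1$ (for example, $\tau=0$). For $0<\epsilon\le e_0$ and $t\ge1$, with probability at least $1-\exp(-t)$, we have $f_k-f^*\le\epsilon$ for all*

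$$k\ge C\Big[t+\ln\frac{e_0}{\delta_0}+\ln\frac{e_0}{\epsilon}\Big],$$

*where $C$ depends only on $n,q,c,\eta,N$.*

**PROOF.** Here $L=0$, so $w(e)\le2/e$ in (22). ∎

**THEOREM 3.3.** *Let $f$ be convex with bounded level sets. For every choice in Step 0, the following statements hold with probability one.*

(i) *If $f$ is of class $C^{q+1}$, $q\ge2$, then $f_k-f^*=O(k^{-q})$. In particular, if $f$ is of class $C^\infty$, the error decreases faster than every power of $1/k$.*

(ii) *If $f$ is real analytic, then $x_k$ converges R-linearly to the unique minimizer.*

(iii) *If $f$ is of class $C^3$ and its Hessian is positive definite at a minimizer $x^*$, then $x_k$ converges to $x^*$ quadratically.*

**PROOF.** (i) Since $\varrho\le D$,

$$\epsilon w(\epsilon)+\int_\epsilon^{e_0}w(e)\,de\le(1+\tau D)\Big(1+\ln\frac{e_0}{\epsilon}\Big)+(q+1)\Big(\frac{LD^{q+1}}{\epsilon}\Big)^{1/q}.$$

Apply Theorem 3.1 with $\epsilon=2^{-i}e_0$ and $t=i$. By the Borel–Cantelli lemma, almost surely, for all large $i$ we have $f_k-f^*\le2^{-i}e_0$ whenever $k\ge C'2^{i/q}$. Here $C'$ does not depend on $i$. This proves (i).

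(ii) An analytic function that is constant on a segment is constant on the whole line. Hence $X^*$ is a single point $x^*$. The Łojasiewicz inequality [19, Section 6] states that, on a compact set, the modulus of an analytic function dominates a positive multiple of some power of the distance to its zero set. Increasing the exponent if necessary, we obtain $\mu>0$ and an integer $q\ge2$ with

$$f(x)-f^*\ge\mu\|x-x^*\|^{q+1}\qquad\text{for }x\in\mathcal L. \tag{24}$$

We use Theorem 3.1 with this $q$. Since $\varrho(e)^{q+1}\le e/\mu$,

$$w(e)\le\frac{1+\tau D+(L/\mu)^{1/q}}{e}.$$

The argument of (i) now gives, almost surely and for all large $i$, $f_k-f^*\le2^{-i}e_0$ whenever $k\ge C'i$. So $f_k-f^*$ converges R-linearly to zero, and by (24) so does $\|x_k-x^*\|$.

(iii) The minimizer is unique, so (i) gives $x_k\to x^*$. The rest follows the proof of [1, Theorem 3.2]. For large $k$, the Newton step $d$ exists, tends to zero, and satisfies

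$$f(x_k+d)=f_k-\mathrm{pred}_k(d)+O(\|d\|^3),$$

while $\mathrm{pred}_k(d)$ is at least a fixed positive multiple of $\|d\|^2$. Thus (2) holds, and the algorithm eventually coincides with Newton's method. ∎

**REMARK.** The theorems count iterations, that is, gradient and Hessian evaluations. If $\tau>0$, the inner cycle of iteration $k$ can be completed with $O(\ln(k+2))$ trial steps, where the constant depends on the problem.

Indeed, (5) and Taylor's theorem give a number $\bar\lambda$, independent of $k$, such that $d_k(\lambda)$ is acceptable for all $\lambda\ge\bar\lambda$. Since $\delta_k\ge4^{-k}\delta_0$, only $O(k+1)$ values $\lambda_p$ lie between $\tau^2\delta_k$ and $\bar\lambda$. Test the largest $\lambda_p\le\tau^2\delta_k$ first. If it fails, doubling the increment of $p$ and then bisecting finds an acceptable step with an unacceptable predecessor.

## 4. EXAMPLES

We report no numerical experiments. The following two examples indicate the scope of the theorems.

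**EXAMPLE 4.1.** Let

$$f(u,v,z)=u^2+v^4+z^6+(u+v+z)^8.$$

The Hessian is singular at the unique minimizer $0$, and $f$ grows only to sixth order along the $z$-axis. Hence the local error bound, stability of the Hessian and fourth-order growth all fail. Theorem 3.2 applies to $f$. With $\tau=0$, it applies with the same constant $C$ to $f(Mx)+b^Tx$ for every invertible matrix $M$ and every vector $b$.

**EXAMPLE 4.2.** The constant in Theorem 3.2 must depend on $n$. Put $x^{(n+1)}=0$, $y_i=x^{(i)}-x^{(i+1)}$ and

$$f(x)=\tfrac14\sum_{i=1}^ny_i^4-x^{(1)}=\sum_{i=1}^n\big(\tfrac14y_i^4-y_i\big).$$

This is a chain function of the kind used for lower bounds in [13]. Its minimum is $f^*=-3n/4$.

If $x$ is supported on the first $k$ coordinates, then $f(x)\ge-3k/4$. Moreover, the gradient, the Hessian and all trial steps at $x$ are supported on the first $k+1$ coordinates. Starting from $x_0=0$, we therefore have

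$$f_k-f^*\ge(1-k/n)(f_0-f^*)$$

for every outcome of the random draws. Taking $\delta_0=f_0-f^*$, $\epsilon=\delta_0/2$ and $t=1$ shows that $C$ grows at least linearly with $n$, already for $q=4$.

## 5. CONCLUDING REMARKS

A fresh radius search, a nonmonotone test and randomization together give a Newton method that converges R-linearly, almost surely, on every convex analytic function with bounded level sets. The same method benefits from every order of smoothness and remains quadratically convergent at nondegenerate minimizers.

Two questions remain. First, Lemma 3.6 is proved by compactness, so we have no explicit upper bound on $C$. In particular, we do not know whether it is polynomial in $n$ for a fixed degree. Second, the proof uses both the slack and the random draws, but it does not show that either is necessary. It makes no assertion about the deterministic algorithm of [1].
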